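# The Interaction of Two ε-Optimal Strategies with Polynomially Decaying Bids Is Undecidable in Mean-Payoff Bidding Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two agents are each designed against an adversary and are then paired with one another, one would like to predict what they earn. Almagor, Avni and Ewaied studied two constructions of ε-optimal strategies in mean-payoff bidding games and showed that, on restricted graphs, the generated path is ultimately periodic. We establish limits on extending such results.

Our main result concerns two ε-optimal strategies whose bids decay polynomially: the poorman-bidding strategy of Avni, Henzinger and Ibsen-Jensen, and, under Richman bidding, the block strategy with a polynomial normalization. For either strategy, with rational parameters, two agents on a strongly-connected graph can simulate any counter machine. Ultimate periodicity is undecidable, deciding whether a payoff exceeds a threshold is $\Sigma^0_2$-complete, and one fixed game with rational data has an uncomputable payoff.

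We also prove two limits on trees. Block strategies with a common monotone, summable normalization generate ultimately periodic paths in all repeated games only if the normalization decays exponentially. Two budget strategies generate an aperiodic path on a tree of height two, for suitable transcendental values of their parameter.

---

In a *bidding game* [6], two players move a token on a graph, and an auction decides who makes each move. The winner pays his bid to the opponent (*Richman* bidding) or to the bank (*poorman* bidding). With *mean-payoff* objectives, each player wants to maximize the long-run average of his own rewards. A player who knows nothing about his competitor can follow a strategy that is ε-optimal against an adversary. If both players do so, neither faces an adversary, and their payoffs may be far above their guarantees.

Almagor, Avni and Ewaied [1] initiated the analysis of the resulting play, under Richman bidding. They consider *recurrent* games, which are trees whose leaves point to the root. Two *block strategies* [2] with common parameters generate an ultimately periodic path in every recurrent game. Two *budget strategies* [5] do so when the tree has height one. Both results lead to algorithms for the payoffs. They leave open deeper trees for budget strategies, general strongly-connected games, and other mechanisms with explicit strategies, such as poorman bidding [3].

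*We show that this program meets undecidability already with two agents.* The following example illustrates why.

**Example 1.** Let $x$ and $y$ be the accumulated rewards of the players, and suppose that the winner of a bidding collects one unit. Each player bids a vertex-dependent stake divided by the square of his accumulated reward. With equal stakes, Player 1 wins iff $y\ge x$. With stakes $1$ and $1/9$, he wins iff $3y\ge x$.

Start with $y<x$. Repeat the first bidding until Player 1 wins, and then repeat the second until Player 2 wins. The first loop raises $y$ to about $x$, and the second raises $x$ to about $3y$. The agents have multiplied $x$ by $3$. With bids proportional to $z^{-x}$ and $z^{-y}$, as in the block strategy, the same loops would compare $x-y$ with constants and would only add a constant to $x$.

**Motivation.** Bids that decay polynomially occur in the poorman strategy of [3], which we call the *walk strategy*. They are also natural under Richman bidding. When rewards accumulate linearly, the bids of the block strategy need $\Theta(t)$ bits at time $t$. A polynomial normalization gives the same ε-optimality with $O(\log t)$ bits.

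**Our results.** We prove three limits.

1. *Undecidability (Thm. 7, Cor. 8, Thm. 9).* Consider two walk strategies with rational parameters, or two polynomial block strategies with common rational parameters, on a strongly-connected game.
   - It is undecidable whether the generated path is ultimately periodic.
   - Deciding whether a payoff exceeds a threshold is $\Sigma^0_2$-complete, even with a promised gap. This is the largest complexity possible for computable strategies.
   - In one fixed game, Player 1's payoff is an uncomputable number for every rational start.

   The games work from every start that the strategies admit, so the initial budgets need no tuning.
2. *Exponential decay is necessary (Thm. 10).* For each rational value of the block strategy's parameter $z$, we give three games with three vertices each. If a common monotone, summable normalization yields ultimately periodic paths in all three, then it decays exponentially.
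3. *Height one is tight for budget strategies (Thm. 13).* On a fixed tree of height two, there are arbitrarily small values of the bidding fraction for which the path is aperiodic from every initial budget. These values are transcendental.

**Related work.** The closest work is [1], which proves positive results only. Turing completeness is known for no-regret learning dynamics [15], and chaos for autobidding dynamics [16]. Aperiodic optimal strategies occur in solvency games [17]. Those results concern different models.

We store counters as exponents of primes, following Minsky [7] and Conway [8]. Multiplying by travelling between two lines is familiar from systems with piecewise-constant derivatives [9]. The additional difficulty under poorman bidding is that the lines move with the budgets, and their limiting slopes depend on the whole play. Our uncomputable payoff adapts the idea of a Specker sequence [10]. The second result reduces to a question of Alaoglu and Erdős [13], which for three primes is answered by the six exponentials theorem [12]. The third uses the rotation theory of Laurent and Nogueira [14].

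## 1 Preliminaries

A *game* is $\mathcal G=\langle V,E,w_1,w_2\rangle$, where $\langle V,E\rangle$ is a finite strongly-connected graph with an initial vertex $v_0$, and $w_i:V\to\mathbb Q$. The players have positive initial budgets $B_1,B_2$ that sum to $1$. In each turn each player bids at most his budget. The higher bidder moves the token and pays his bid, to the opponent under Richman bidding and to the bank under poorman bidding. Player 1 wins ties.

Let $\mathrm{energy}_i(t)$ be the sum of $w_i$ over the first $t$ vertices of the generated path. Player $i$'s *payoff* is
$$\mathrm{MP}_i=\liminf_{t\to\infty}\mathrm{energy}_i(t)/t.$$
On an ultimately periodic path, these averages converge to rational numbers. A game is *recurrent* if it is a tree whose leaves point to the root $v_0$, and *repeated* if this tree has height one.

**Potentials and strengths.** For a weight function $w$ and a bias $r\in(0,1)$, there are a number $\mu=\mu(w,r)$ and a function $\mathrm{Pot}$ with
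$$\mathrm{Pot}(v)=w(v)-\mu+r\,\mathrm{Pot}(v^+)+(1-r)\,\mathrm{Pot}(v^-),\tag{1}$$
where $v^+$ and $v^-$ are neighbors of $v$ of maximal and minimal potential [3, 4]. The *strength* of $v$ is $\mathrm{St}(v)=(\mathrm{Pot}(v^+)-\mathrm{Pot}(v^-))/2$. The *normalized strength* $\mathrm{nSt}(v)$ is $\mathrm{St}(v)$ divided by the maximal strength, or $0$ if all strengths vanish.

The number $\mu(w,r)$ is the value of the random-turn game with bias $r$, and is continuous in $r$. The zero-sum value for a player with weights $w$ is $\mu(w,1/2)$ under Richman bidding [2]. Under poorman bidding it is $\mu(w,r)$, where $r$ is his initial share of the budget [3].

All the games we construct are recurrent or have out-degree at most two. In them, $\mathrm{Pot}$ is unique up to an additive constant, so it suffices to exhibit one solution of (1). To see this, apply (1) where the difference of two solutions is maximal, and where it is minimal. This shows that they have the same $\mu$. With out-degree at most two, (1) then propagates the maximal difference to all neighbors. In a recurrent game, $\mathrm{Pot}(v_0)$ determines all other potentials from the leaves up.

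## 2 The Play Generated by Polynomially Decaying Bids

In this section we describe the two strategies and prove undecidability for both at once.

### 2.1 The strategies

Each strategy keeps a number $x$, its *position*. It bids a constant that depends on the vertex times a *normalization* $g$, and moves from $v$ to $v^+$ upon winning. Below, $B$ is the player's budget and $B'$ is his opponent's.

**The walk strategy (poorman).** This construction is due to [3]. We state in full the form that we use. It has a parameter $\nu>0$. Put
$$u=\min(1,1/\nu),\qquad d=\min(1,\nu)=\nu u,$$
and take the potentials for bias $\nu/(1+\nu)$. The initial position is any $x\ge1$ with $B>\nu(1+2/x)B'$. At a vertex with normalized strength $s$, the bid is $s\cdot g$, where
$$g=\frac{2d\,B'}{x(x+1)}.$$
A win raises $x$ by $us$, and a loss lowers it by $ds$.

**Block strategies (Richman).** The parameters are $z>1$, an integer $N\ge1$, an initial energy $e_0$, and a function $\gamma:\mathbb N\to(0,\infty)$. Let $w^z$ be obtained from $w$ by multiplying the negative weights by $z$, and assume $\mu(w^z,1/2)\ge0$. Take the potentials for $w^z$ and bias $1/2$. The position is $x=e_0+\mathrm{energy}(t)$, and the bid at $v$ is $\mathrm{St}(v)\cdot g$ with $g=\gamma(\lfloor x/N\rfloor)$.

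The strategy in [1, 2] has $\gamma(k)=z^{-k}$. It updates $g$ at the root of a recurrent game, whereas we update $g$ in every turn. The two conventions agree in repeated games. A *polynomial block strategy* has $\gamma(k)=C(k+1)^{-p}$ for a constant $C>0$ and an integer $p\ge2$.

We prove the following guarantees in App. A.

**Lemma 1.**

(a) As long as the opponent's budget is positive, the walk strategy bids legally and maintains $x>0$ and $B>\nu(1+2/x)B'$. If that budget stays positive forever, the payoff is at least $\mu(w,\nu/(1+\nu))$.

(b) For every sufficiently large $C$, every positive initial budget, and every sufficiently large $e_0$, the polynomial block strategy bids legally and maintains $x>0$. Its payoff is therefore non-negative. Suitable $C$ and $e_0$ are computable from rational data.

A bankrupt opponent can be outbid forever, and by (a) bankruptcy never occurs between two walk strategies. The walk strategy is ε-optimal when $\nu$ is close to $B/B'$. The polynomial block strategy is made ε-optimal as in [2]: shift the weights so that the value is ε, and take $z$ close to $1$.

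**The generated play.** Fix one of the following *settings*.

- **(P)** Poorman bidding, and two walk strategies with rational $\nu_1,\nu_2>0$ such that $\nu_1\nu_2<1$. We put $p=2$.
- **(R)** Richman bidding, and two polynomial block strategies with the same rational $z>1$ and the same $N$ and $p$. We put $\nu_1=\nu_2=1/z$.

In both, let $u_i=\min(1,1/\nu_i)$ and $d_i=\nu_iu_i$. An *admissible start* consists of initial budgets and positions, and in (R) a common constant $C$, for which Lemma 1 applies to both players. In (P), the condition $\nu_1\nu_2<1$ says exactly that an admissible start exists. We write $x_i$ and $g_i$ for Player $i$'s position and normalization, and abbreviate $x=x_1$ and $y=x_2$.

**Proof overview.** We first build instructions that raise one position by exactly $1$ and preserve the other. An instruction can compare $y/x$ with a multiple of a *rate* $\kappa$. The rate drifts, but only by a factor $1+O(1/\min(x,y))$ over the entire future (Lem. 3). It therefore cancels in the two loops of Example 1, which multiply $x$ up to a bounded additive error (Lem. 4). A finite counter removes this error, which gives an exact simulation of a counter machine (Lem. 5). Finally, we delay the token during selected steps of the machine and compute the effect on the payoffs (Lem. 6).

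### 2.2 Programs as games

A *contest* with *stakes* $(s_1,s_2)\in[0,1]^2\setminus\{(0,0)\}$ is a vertex $v$ with two neighbors $v^1$ and $v^2$, its *exits*. The weights are
$$w_i(v)=0,\qquad w_i(v^i)=u_is_i,\qquad w_i(v^{3-i})=-d_is_i.$$
Each exit is entered only from $v$ and has a single neighbor. An *idle* vertex has zero weights and a single neighbor.

**Lemma 2.** Consider a game that consists of contests, exits and idle vertices, in which each player has stake $1$ somewhere. At a contest Player $i$ bids $s_ig_i$, and elsewhere he bids $0$. If Player $i$ wins a contest and Player $j$ loses it, then the token moves to $v^i$, $x_i$ rises by $u_is_i$, and $x_j$ falls by $d_js_j$. In particular, at every contest, $x_i$ is its initial value plus Player $i$'s energy.

*Proof.* In (P), the bias $r=\nu_i/(1+\nu_i)$ satisfies $ru_i=(1-r)d_i$. Hence $\mathrm{Pot}=w_i$ and $\mu=0$ solve (1). The strength of a contest is $(u_i+d_i)s_i/2$, so its normalized strength is $s_i$.

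In (R), we have $u_i=1$ and $d_i=1/z$, so $w_i^z$ equals $\pm s_i$ on the exits. Hence $\mathrm{Pot}=w_i^z$ and $\mu=0$ solve (1) for $w_i^z$, and the strength of a contest is $s_i$.

All other vertices have strength $0$. The winner of a contest has a positive stake, so he strictly prefers his own exit. ∎

For rational $h\ge0$, let $\mathsf{raise}_i(h)$ be a chain of $\lceil h/u_i\rceil$ contests in which only Player $i$ has a positive stake. His stakes sum to $h/u_i$, and all but the last equal $1$. He wins every contest, so the chain raises $x_i$ by $h$ and preserves the other position. The unused exits lead to $v_0$.

We use two kinds of *instructions*.

- $\mathsf{inc}_i$ is $\mathsf{raise}_i(1)$. Since $u_i\le1$, it contains a contest with stake $1$.
- $\mathsf{duel}(\lambda)$, for rational $\lambda\ge1$, starts with a contest with stakes $(s_1,s_2)=(1,\lambda^{-p})$. If Player $i$ wins it and Player $j$ loses, it continues with $\mathsf{raise}_i(1-u_is_i)$ and then $\mathsf{raise}_j(d_js_j)$.

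Thus a duel raises the winner's position by $1$ and preserves the loser's. We append idle vertices so that every instruction takes exactly $T$ turns, where $T$ depends only on $\nu_1,\nu_2$. A *checkpoint* is a time at which an instruction starts.

A *program* is a finite-state controller that executes instructions forever. It may branch on the winners of duels and insert idle turns between instructions. We turn it into a game by substituting the gadgets and deleting the vertices that are unreachable from $v_0$. Every branch of every instruction contains an unused exit, so the game is strongly connected. Our programs start with $\mathsf{inc}_1$ and $\mathsf{inc}_2$, so Lemma 2 applies.

### 2.3 Multiplying a position

**Definition (Rate).** The *rate* at a checkpoint is $\kappa=(y/x)\,(g_2/g_1)^{1/p}$.

Player 1 wins $\mathsf{duel}(\lambda)$ iff $g_1\ge\lambda^{-p}g_2$, that is, iff
$$\lambda y\ge\kappa x.\tag{2}$$

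**Lemma 3.** There is an integer $A\ge2$, depending only on the setting, with the following property for every program and every admissible start. Suppose that a checkpoint has rate $\kappa$ and $m=\min(x,y)\ge A$, and that a later checkpoint has rate $\kappa'$. Then
$$1/A\le\kappa\le A\qquad\text{and}\qquad\max(\kappa/\kappa',\,\kappa'/\kappa)\le1+A/m.$$

*Proof.* Positions at checkpoints never decrease. All implicit constants in this proof depend only on the setting, and $m$ is assumed large. In (R),
$$\kappa=\frac{y}{\lfloor y/N\rfloor+1}\cdot\frac{\lfloor x/N\rfloor+1}{x}=1+O(1/m),$$
which proves the lemma. In (P), with $\rho=B_1/B_2$,
$$\kappa^2=\frac{d_2}{d_1}\cdot\rho\cdot\frac{1+1/x}{1+1/y}.$$
Lemma 1 gives $\nu_1<\rho<1/\nu_2$. It remains to show that $\ln\rho$ changes by $O(1/m)$ in total.

Consider an instruction that raises $x_i$, and let $j$ be the other player. Let $x_i,g_i,g_j,B_j$ denote the values at its start. Budgets only decrease, and during the instruction Player $i$'s position does not fall. He wins contests of total stake $1/u_i$, so he pays at most $g_i/u_i$.

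Player $j$ pays only if the instruction is a duel, and then he wins contests of total stake $\nu_js_j$. His position falls by at most $1$, so his normalization stays below $3g_j$. Since he lost the duel, $s_jg_j\le s_ig_i\le g_i$. He therefore pays at most $3\nu_jg_i$.

Both payments are thus $O(B_j/x_i^2)$. The budgets are within a constant factor of each other, so $\ln\rho$ changes by $O(1/x_i^2)$. The instruction raises $x_i$ by $1$. Summing over all future instructions gives $O\big(\sum_{k\ge0}(m+k)^{-2}\big)=O(1/m)$. ∎

Fix an integer $\Lambda\ge2$ and put $D=4\Lambda A^2$. For rational $\lambda\in[2,\Lambda]$, define

> $\mathsf{mul}(\lambda)$: repeat $\mathsf{duel}(1)$ until Player 1 wins, and then repeat $\mathsf{duel}(\lambda)$ until Player 2 wins.

Call a checkpoint *ready* if $x,y\ge4A$ and $y<\kappa x$.

**Lemma 4.**

(a) Suppose that Player 2 wins $\mathsf{duel}(\lambda)$, with $\lambda\ge2$, from positions that are at least $4A$. Then the next checkpoint is ready, and it remains so after any number of instructions $\mathsf{inc}_1$.

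(b) From a ready checkpoint with position $x$, $\mathsf{mul}(\lambda)$ terminates with a position $x'$ that satisfies $|x'-\lambda x|\le D$.

*Proof.* (a) At the duel, (2) gives $y<\kappa x/2$. At the later checkpoint the positions are $x'\ge x$ and $y+1$, and its rate satisfies $\kappa\le\frac54\kappa'$. Since $y\ge8$, we get $y+1\le\frac98y<\frac{45}{64}\kappa'x'$.

(b) In each loop one position grows while the other is fixed. The rate stays in $[1/A,A]$, so both loops terminate by (2).

By readiness, Player 2 wins the first duel. Hence the last two duels of the first loop start at positions $(x,Y-1)$ and $(x,Y)$ for some $Y$. Let their rates be $\kappa_0$ and $\kappa_1$. The last two duels of $\mathsf{mul}(\lambda)$ start at $(x'-1,Y)$ and $(x',Y)$. Let their rates be $\kappa_2$ and $\kappa_3$. The former is won by Player 1 and has parameter $1$ or $\lambda$. By (2),
$$\kappa_1x\le Y<\kappa_0x+1,\qquad\kappa_2(x'-1)\le\lambda Y<\kappa_3x'.\tag{3}$$
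Therefore
$$\lambda x\,\frac{\kappa_1}{\kappa_3}<x'<\lambda x\,\frac{\kappa_0}{\kappa_2}+\lambda A+1.$$
At these duels both positions are at least $x/(2A)$, because $Y-1\ge Y/2\ge x/(2A)$. By Lemma 3, both quotients of rates are within $2A^2/x$ of $1$. Hence $|x'-\lambda x|\le2\lambda A^2+\lambda A+1\le D$. ∎

### 2.4 Simulating a counter machine

A *machine* has a deterministic finite control and $k\ge2$ counters, initially zero. In each step it sees which counters are zero. It then increments a counter, decrements a nonzero counter, or leaves the counters unchanged. Some steps of the third kind are designated as *marks*. The machine may halt.

Let $P_1<\dots<P_k$ be the first $k$ primes, let $L$ be their product, and let $\Lambda$ be the least prime above $2P_k$. The *factor* of a step is

- $P_l$ if it increments counter $l$,
- $\Lambda/P_l$ if it decrements counter $l$, and
- $\Lambda$ otherwise.

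All factors lie in $[2,\Lambda]$. Let $\lambda_j$ be the factor of step $j\ge0$. Take any positive integer $n_0$ coprime to $L$, and put $n_{j+1}=\lambda_jn_j$. Then $n_j$ is an integer, and the exponent of $P_l$ in it is the value of counter $l$ before step $j$. Thus the control state and $n_j\bmod L$ determine step $j$.

Put $M=3\Lambda D$ and fix an integer $H\ge1$. The following program refers to an integer $X$, but it stores only $X\bmod ML$, so it is finite-state.

1. Execute $\mathsf{inc}_1$ and $\mathsf{inc}_2$, $4A$ times each. Repeat $\mathsf{duel}(2)$ until Player 2 wins.
2. Execute $\mathsf{mul}(2)$, and let $X$ be twice the number of duels that Player 1 wins in it. From now on, add $1$ to $X$ after every instruction that raises $x$.
3. While $X\not\equiv M-2D\pmod{ML}$, execute $\mathsf{inc}_1$.
4. Perform *rounds* $j=0,1,\dots$ as follows.
   - Use $(X+2D)/M\bmod L$ to determine the next step of the machine and its factor $\lambda$.
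   - Execute $\mathsf{mul}(\lambda)$. Then, while $X\not\equiv-2D\pmod M$, execute $\mathsf{inc}_1$.
   - If the step is a mark, insert $H$ idle turns after each instruction of this round that raises $x$.
5. If the machine halts, alternate $\mathsf{inc}_1$ and $\mathsf{inc}_2$ forever.

Line 2 measures the position, which the program does not know in advance. This is why one game works for all starts.

**Lemma 5.** For every admissible start there is a positive integer $n_0\equiv1\pmod L$ such that each round $j$ begins at a ready checkpoint with $X=Mn_j-2D$. Moreover, after line 2, the difference $x-X$ is constant at checkpoints.

*Proof.* Line 1 terminates by (2) and Lemma 3. By Lemma 4(a), every call to $\mathsf{mul}$ starts at a ready checkpoint.

Suppose that line 2 takes the position from $x$ to $x'$. Then $X=2(x'-x)$, so $\theta=x'-X=2x-x'$ satisfies $|\theta|\le D$. From then on, the position and $X$ increase together. Line 3 ends with $X=Mn_0-2D$, where $n_0\equiv1\pmod L$. Since $X>0$, also $n_0>0$.

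Suppose that round $j$ begins with $X=Mn_j-2D$. It then uses the correct factor $\lambda=\lambda_j$. By Lemma 4(b), the value $X'$ after $\mathsf{mul}(\lambda)$ satisfies $|X'+\theta-\lambda(X+\theta)|\le D$. Hence $|X'-\lambda X|\le\lambda D$. Since $\lambda X=Mn_{j+1}-2\lambda D$ and $2\le\lambda\le\Lambda$,
$$Mn_{j+1}-M\ \le\ Mn_{j+1}-3\lambda D\ \le\ X'\ \le\ Mn_{j+1}-\lambda D\ \le\ Mn_{j+1}-2D.$$
The final loop of the round therefore stops exactly at $Mn_{j+1}-2D$. ∎

To describe the payoffs, define
$$\varphi_j=\frac1{n_j}\sum_{l<j,\ \text{step } l\text{ is a mark}}(n_{l+1}-n_l)\ \in[0,1].$$
A mark gives $\varphi_{j+1}=1-(1-\varphi_j)/\Lambda$. Any other step gives $\varphi_{j+1}=\varphi_j/\lambda_j\le\varphi_j/2$. Let $\varphi=\limsup_j\varphi_j$.

**Lemma 6.** Suppose that the machine does not halt. Then the rate converges to some $\kappa_\infty\in[1/A,A]$, and
$$\mathrm{MP}_1=\frac1{T(1+\kappa_\infty)+H\varphi},\qquad\frac{\mathrm{MP}_1}{A\Lambda^2}\le\mathrm{MP}_2\le A\cdot\mathrm{MP}_1.$$
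Moreover, $\mathrm{energy}_1(t)/t$ does not converge.

*Proof.* By Lemma 5 and (3), both positions tend to infinity, so the rate converges by Lemma 3. Let $Y_j$ be the value of $Y$ in round $j$. By (3), $Y_j=(\kappa_\infty+o(1))Mn_j$.

Checkpoints are at most $T+H$ turns apart, so it suffices to consider them. Let $S$ be the total increase of $x$ in marked rounds so far. At a checkpoint, the energies are $x+O(1)$ and $y+O(1)$, and the time is
$$t=T(x+y)+HS+O(1).$$

During round $j$, the position $x$ lies between $Mn_j+O(1)$ and $Mn_{j+1}+O(1)$, and $Y_{j-1}\le y\le Y_j+1$. Hence
$$\kappa_\infty/\Lambda^2-o(1)\le y/x\le\kappa_\infty+o(1).$$
This gives the bounds on $\mathrm{MP}_2$.

Within a round, either $S$ or $x-S$ is constant. So $S/x$ is monotone, and is at most $\max(\varphi_j,\varphi_{j+1})+o(1)$. It follows that $\limsup t/x\le T(1+\kappa_\infty)+H\varphi$. At the last duel of the first loop of round $j$, we have
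$$t/x=T(1+\kappa_\infty)+H\varphi_j+o(1).$$
Thus equality holds, which gives $\mathrm{MP}_1$.

Finally, round $j$ begins with $y=Y_{j-1}+1\le(\kappa_\infty/2+o(1))x$. So $t/x$ rises by at least $T\kappa_\infty/2-o(1)$ in every round. As $t/x$ eventually stays between two positive constants, $x/t$ does not converge. ∎

### 2.5 The generated play cannot be predicted

**Theorem 7.** Fix a setting (P) or (R). There is a rational $c>0$ with the following property. From a two-counter machine and a rational $\delta>0$, one can compute a strongly-connected game, with out-degree at most two and weights in $[-1,1]$, such that for every admissible start:

1. The generated path is ultimately periodic iff the machine halts.
2. If the machine makes finitely many marks, then $\mathrm{MP}_1,\mathrm{MP}_2\ge c$.
3. If it makes infinitely many marks, then $\mathrm{MP}_1,\mathrm{MP}_2\le\delta$.

*Proof.* Here $\Lambda=7$. Take the game of Sec. 2.4 with $H=\lceil2A/\delta\rceil$, and put $c=1/(49AT(1+A))$.

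If the machine halts, the path ends in a cycle and both payoffs equal $1/(2T)\ge c$. Otherwise, Player 1's average energy does not converge by Lemma 6, so the path is not ultimately periodic. In this case, finitely many marks give $\varphi=0$, and infinitely many give $\varphi\ge6/7$. The bounds follow from Lemma 6. ∎

The gap does not come from the strategies being suboptimal. In (R), both strategies guarantee $0$ in these games, and the zero-sum values are at most $1-1/z$. We can take $T=6$, and $A$ depends only on $N$. Thus $c$ stays fixed as $z\to1$.

**Corollary 8.** Fix a setting (P) or (R). Let an instance consist of a strongly-connected game, the two strategies, and a rational admissible start.

1. It is undecidable whether the generated path is ultimately periodic.
2. Deciding whether $\mathrm{MP}_1>\tau$, for a given rational $\tau$, is $\Sigma_2^0$-complete. It remains hard under the promise that both payoffs are at least $c$ or both are at most $c/4$.
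3. No algorithm outputs, for every instance, an infinite sequence of estimates of which all but finitely many are within $c/3$ of $\mathrm{MP}_1$.

*Proof.* A rational admissible start is computable by Lemma 1, so item 1 follows from the halting problem for two-counter machines [7].

The play is computable, and $\mathrm{MP}_1>\tau$ iff
$$\exists k\ge1\ \ \forall t\ge k:\quad\mathrm{energy}_1(t)/t\ge\tau+1/k.$$
So the problem is in $\Sigma_2^0$. For hardness, a two-counter machine can enumerate a given recursively enumerable set and make a mark for each new element [7]. Finiteness of such a set is $\Sigma^0_2$-complete [11]. Apply Thm. 7 with $\delta=c/4$ and take $\tau=c/2$.

An algorithm as in item 3 would decide finiteness in the limit, by comparing its estimates with $5c/8$. This would place a $\Sigma^0_2$-complete set in $\Delta_2^0$, which is impossible [11]. ∎

Cor. 8 leaves open the possibility that each individual payoff is a simple number. We rule this out as well.

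**Theorem 9.** Fix a setting (P) or (R). There is a strongly-connected game with rational weights in which, for every rational admissible start, $\mathrm{MP}_1$ is not a computable real number.

*Proof.* Let $\chi_l=1$ if the $l$-th Turing machine halts on the empty input, and $\chi_l=0$ otherwise. We describe a counter machine that runs in stages $m=1,2,\dots$.

In stage $m$ it computes, without marks, the word $b=b_1\cdots b_m$, where $b_l=1$ iff the $l$-th Turing machine halts within $m$ steps. It stores $m$ in one counter and the binary number $1b$ in another, and clears the remaining counters. It then runs the following routine $\mathsf{out}(b)$, which ignores the counter holding $m$.

- If $b$ is empty, make one unmarked step and then two marks. This ends the stage.
- If $b=b'a$ with $a\in\{0,1\}$, replace $b$ by $b'$ using unmarked steps, keep $a$ in the control, and clear the auxiliary counters. Then make one step that leaves the counters unchanged and is a mark iff $a=1$. Continue with $\mathsf{out}(b')$.

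The steps of $\mathsf{out}(b)$ depend only on $b$. Let $\Pi(b)$ be the product of their factors. It is computable from $b$, and $\Pi(b'a)\ge\Lambda\,\Pi(b')$.

A mark contributes to $\varphi_j$ the amount $1-1/\Lambda$ divided by the product of the later factors. So at the end of stage $m$,
$$\varphi_j=1-\Lambda^{-2}+(1-\Lambda^{-1})\sum_{l=1}^m\frac{b_l}{\Pi(b_1\cdots b_{l-1})}+O(\Lambda^{-m}).$$
Here $1-\Lambda^{-2}$ comes from the last two marks, and the error term comes from earlier stages. For each $l$, we have $b_l=\chi_l$ once $m$ is large, and the summands decay geometrically. These values of $\varphi_j$ therefore converge to
$$1-\Lambda^{-2}+(1-\Lambda^{-1})R,\qquad\text{where}\quad R=\sum_{l\ge1}\frac{\chi_l}{\Pi(\chi_1\cdots\chi_{l-1})}.$$
At all other times, one of the last two steps is unmarked, so $\varphi_j\le1-1/(2\Lambda)<1-\Lambda^{-2}$. Hence the displayed limit is $\varphi$.

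Take the game of this machine with $H=1$, and suppose that $\mathrm{MP}_1$ is computable. The number $\kappa_\infty$ is computable, since we can simulate the play and Lemma 3 bounds the error. By Lemma 6, $\varphi$ and $R$ are then computable.

Given $\chi_1,\dots,\chi_{l-1}$, subtract the first $l-1$ terms from $R$ and multiply by $\Pi(\chi_1\cdots\chi_{l-1})$. The result is at least $1$ if $\chi_l=1$, and at most $1/(\Lambda-1)\le1/6$ otherwise. This computes $\chi$, a contradiction. ∎

## 3 Periodic Paths Require Exponential Decay

We return to Richman bidding and ask which normalizations can replace $z^{-k}$ in the periodicity theorem of [1]. We consider non-increasing $\gamma$ with $\sum_k\gamma(k)<\infty$. Summability is forced in the games below, since otherwise an opponent who always bids $0$ makes the player exceed his budget.

Fix a rational $z>1$. For $a\in\{2,3,5\}$, let $\mathcal R_a$ be the repeated game whose root has zero weights and whose two leaves have weights
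$$(w_1,w_2)=(a,\,-1/z)\qquad\text{and}\qquad(w_1,w_2)=(-a/z,\,1).$$
The strengths at the root are $a$ for Player 1 and $1$ for Player 2.

We use the *six exponentials theorem* [12]: if $\xi_1,\xi_2,\xi_3$ are linearly independent over $\mathbb Q$, and so are $\eta_1,\eta_2$, then some $e^{\xi_i\eta_j}$ is transcendental.

**Theorem 10.** Let $\gamma$ be positive, non-increasing and summable. Suppose that in each of $\mathcal R_2,\mathcal R_3,\mathcal R_5$, for some initial energies, two block strategies with parameters $z,N,\gamma$ keep their positions non-negative and generate an ultimately periodic path. Then $\gamma(k)=O(\zeta^k)$ for some $\zeta\in(0,1)$.

*Proof.* Put $\Gamma(t)=\gamma(\lfloor t/N\rfloor)$ and fix $a$. Player 1 wins at the root iff $a\Gamma(x)\ge\Gamma(y)$.

Let $W_1,W_2\in\mathbb Q$ be the energies gained in one period. Both are non-negative, so each player wins at the root in every period. Each visit to a leaf adds $1-1/z$ to $W_1/a+W_2$, so some $W_i$ is positive. If the other were zero, the player with the bounded position would eventually win every bidding at the root, because $\Gamma$ tends to $0$. Hence both are positive. Put $\lambda_a=\lambda=W_1/W_2\in\mathbb Q$.

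There is $K_0>0$ such that, for every large real $t$, some period has $|x-\lambda t|\le K_0$ and $|y-t|\le K_0$ throughout. Both players win in that period, so monotonicity gives
$$a\Gamma(\lambda t+K_0)\le\Gamma(t-K_0),\qquad\Gamma(t+K_0)\le a\Gamma(\lambda t-K_0).$$
With $K=(\lambda+1)K_0$, we obtain for all large $t$
$$a\Gamma(\lambda t+K)\le\Gamma(t)\le a\Gamma(\lambda t-K).\tag{4}$$

If $\lambda\le1$, then (4) gives $\Gamma(t+K)\le\Gamma(t)/a$, and we are done.

Suppose that $\lambda>1$. Iterating $t\mapsto\lambda t\pm K$ from a large $t_0$ gives increasing sequences $t_n^\pm=\Theta(\lambda^n)$ with
$$\Gamma(t_n^+)\le a^{-n}\Gamma(t_0)\le\Gamma(t_n^-).$$
By monotonicity, $\Gamma(t)=\Theta(t^{-1/\eta})$, where $\eta=\ln\lambda/\ln a$. Summability gives $0<\eta<1$.

It remains to exclude that $\lambda_a>1$ for all three values of $a$. In that case $\eta$ is the same for all three, since $\Gamma$ determines it. So $2^\eta$, $3^\eta$ and $5^\eta$ are rational. The six exponentials theorem, applied to $\ln2,\ln3,\ln5$ and $1,\eta$, shows that $\eta$ is rational. But $2^\eta$ is irrational for every rational $\eta\in(0,1)$, a contradiction. ∎

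## 4 An Aperiodic Path for Budget Strategies

Under Richman bidding, the *budget strategy* with parameter $\alpha\in(0,1)$ bids $\alpha\cdot\mathrm{nSt}(v)\cdot B$ at $v$, and moves to $v^+$ upon winning [1, 5]. Smaller values of $\alpha$ correspond to smaller ε. In repeated games, the generated path is ultimately periodic for all real parameters [1]. We show that this fails at height two. The example works for every bias $r$ used to define the potentials.

### 4.1 The game and its budget dynamics

Let $\mathcal G_2$ be the following recurrent game. The root $v_0$ has children $v_1,v_2,v_3$, and these four vertices have zero weights. Their leaves have the following weights $(w_1,w_2)$.

| Parent | Leaves |
|---|---|
| $v_1$ | $(2,0)$ and $(1,0)$ |
| $v_2$ | $(1,1)$ |
| $v_3$ | $(1,0)$ and $(0,0)$ |

Up to a common constant, Player 1's potentials at $v_1,v_2,v_3$ are $1+r$, $1$ and $r$. His normalized strength is $1$ at $v_0,v_1,v_3$ and $0$ elsewhere, and he moves from the root to $v_1$. Player 2's normalized strength is $1$ at the root and $0$ elsewhere, and he moves to $v_2$.

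Let both players use the same $\alpha$, and put $\beta=1-\alpha$. Player 1, with budget $B$, wins at the root iff $B\ge1/2$. In that case he wins and pays again at $v_1$. His budget at the next visit to the root is therefore
$$f(B)=\begin{cases}\beta B+1-\beta&\text{if }B<1/2,\\ \beta^2B&\text{if }B\ge1/2.\end{cases}$$
Every orbit crosses $1/2$, and from then on it stays in $J=[\beta^2/2,\,1-\beta/2)$. Rescaling $J$ to $[0,1)$ turns $f$ into
$$F_{\beta,h}(\xi)=\begin{cases}\beta\xi+h&\text{if }\xi<(1-h)/\beta,\\ \beta(\beta\xi+h-1)&\text{otherwise,}\end{cases}$$
where $h=h(\beta)=(2-\beta^2)/(2+\beta)\in(1-\beta,1)$.

The following is the special case of [14, Thms. 1 and 2] in which the slopes are $\beta$ and $\beta^2$.

**Theorem 11 [14].** Let $0<\beta<1$ and $1-\beta<h<1$. All orbits of $F_{\beta,h}$ use the second branch with the same limiting frequency, the *rotation number*, which is non-decreasing in $h$. For every irrational $\omega\in(0,1)$, it equals $\omega$ iff $h$ equals
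$$h_\omega(\beta)=\frac{(1-\beta)(1+\beta\sigma)}{1-(1-\beta)\sigma},\qquad\sigma=\sum_{k\ge1}\big(\lfloor(k+1)\omega\rfloor-\lfloor k\omega\rfloor\big)\beta^{k+\lfloor k\omega\rfloor},$$
and this number lies in $(1-\beta,1)$. If $\beta$ and $h$ are algebraic, the rotation number is rational.

Since $(1-\beta)\sigma\le\beta<1$, the function $h_\omega$ is continuous on $(0,1)$.

### 4.2 The generated path need not be ultimately periodic

Let $\omega(\alpha)$ be the rotation number of $F_{\beta,h(\beta)}$. It is the frequency with which Player 1 wins at the root.

**Lemma 12.** We have $\omega(\alpha)>1/3$ for all $\alpha\in(0,1)$, and $\omega(\alpha)\to1/3$ as $\alpha\to0$.

*Proof.* Consider the sequence of winners at the root once the budget is in $J$. Two consecutive wins of Player 2 raise the budget to at least
$$\beta^4/2+1-\beta^2=\tfrac12+\tfrac12(1-\beta^2)^2>\tfrac12.$$
So he never wins three times in a row.

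The block of winners $1,2,2$ acts as $B\mapsto\beta^4B+1-\beta^2$, a contraction with fixed point $1/(1+\beta^2)$. In the $k$-th consecutive such block, the budget before the last bidding at the root is within $\beta^{4(k-1)}$ of $1-\beta/(1+\beta^2)$, which exceeds $1/2$. For large $k$, Player 2 cannot win that bidding. The number of consecutive such blocks is therefore bounded, and $\omega(\alpha)>1/3$.

In $J$ we have $B=1/2+O(\alpha)$. So $f$ lowers the budget by $\alpha+O(\alpha^2)$ when Player 1 wins, and raises it by $\alpha/2+O(\alpha^2)$ otherwise. The budget is bounded, so $\omega(\alpha)=(1-\omega(\alpha))/2+O(\alpha)$. ∎

**Theorem 13.** For every $\alpha_0\in(0,1)$, there are uncountably many $\alpha\in(0,\alpha_0)$ with the following property. From every initial budget, two budget strategies with parameter $\alpha$ generate a path in $\mathcal G_2$ that is not ultimately periodic, and both payoffs are irrational. Every such $\alpha$ is transcendental.

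*Proof.* By Lemma 12, there is $\alpha_1\in(0,\alpha_0)$ with $\omega(\alpha_1)<\omega(\alpha_0)$. Take any irrational $\omega$ between these two numbers. By Thm. 11, the continuous function $h(\beta)-h_\omega(\beta)$ is negative at $\beta=1-\alpha_1$ and positive at $\beta=1-\alpha_0$. Hence $\omega(\alpha)=\omega$ for some $\alpha\in(\alpha_1,\alpha_0)$.

Every return to the root takes three turns, so
$$\mathrm{MP}_1=\frac{1+\omega(\alpha)}3,\qquad\mathrm{MP}_2=\frac{1-\omega(\alpha)}3.$$
These numbers are irrational, so the path is not ultimately periodic. Transcendence follows from the last statement of Thm. 11. ∎

## 5 Discussion

The strategies of Sec. 2 have the same form as those in [1], a strength times a normalization, and they are also ε-optimal. Nevertheless, predicting their interaction is as hard as predicting that of arbitrary computable strategies. A general positive theory must therefore restrict the normalization or the graph. Thm. 10 shows that, for periodicity, restricting the graph is not enough.

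Our undecidability proof uses polynomial decay and a graph that stores a finite control. It does not apply to recurrent games, to block strategies with $\gamma(k)=z^{-k}$, or to budget strategies. Thm. 13 gives no example with an algebraic parameter. A natural next question is whether the payoffs of two walk strategies are computable in recurrent games.

## Appendix A: The worst-case guarantees

*Proof of Lemma 1(a).* The argument follows [3]. Let $s$ be the normalized strength of the current vertex, and write the bid as $bB'$ with $b=2ds/(x(x+1))$. Since $us\le1$,
$$\frac{2\nu}x-\frac{2\nu}{x+us}=\frac{2ds}{x(x+us)}\ge b.$$
So the bid is legal, and a win preserves the invariant.

Suppose that the opponent wins and keeps a positive budget. Then $b<1$, and his new budget is at most $(1-b)B'$. We have $x>ds$, since otherwise $x\le ds\le1$ would give $b\ge1$. The invariant is preserved because
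$$1-b\le1-\frac{2ds}{x(x+2-ds)}=\frac{1+2/x}{1+2/(x-ds)}.$$

For the payoff, let $r=\nu/(1+\nu)$ and consider a move from $v$ to $v'$. By (1), the quantity $w(v)-\mu+\mathrm{Pot}(v')-\mathrm{Pot}(v)$ equals $2(1-r)\mathrm{St}(v)$ after a win, and is at least $-2r\,\mathrm{St}(v)$ after a loss. Since $(1-r)/r=u/d$, it is at least a fixed non-negative multiple of the change in $x$. Summing and using $x>0$ gives $\mathrm{energy}(t)\ge\mu t-O(1)$. ∎

*Proof of Lemma 1(b).* Define
$$\psi(x)=(\lfloor x/N\rfloor+1)^{-p},\qquad\Phi(x)=\sqrt z\int_x^\infty\psi,\qquad\Psi(v,x)=\Phi(x)-\psi(x)\,\mathrm{Pot}(v).$$
We maintain the invariant $B\ge C\,\Psi(v,x)$.

Consider a move from $v$ to $v'$, with new position $x'=x+w(v)$. By (1) and $\mu\ge0$, whoever wins, the change in the budget is at least
$$C\psi(x)\big(\mathrm{Pot}(v)-w^z(v)-\mathrm{Pot}(v')\big).$$
So the invariant is preserved if
$$\Phi(x)-\Phi(x')-\psi(x)w^z(v)+\big(\psi(x')-\psi(x)\big)\mathrm{Pot}(v')\ge0.\tag{5}$$
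If $w(v)=0$, the left side vanishes. Otherwise it equals $\psi(x)\big(\sqrt z\,w(v)-w^z(v)+O(1/x)\big)$, and $\sqrt z\,w(v)-w^z(v)>0$ for either sign of $w(v)$.

Also, $\Phi(x)/\psi(x)\to\infty$. Hence we can compute $x_*>0$ such that (5) holds and $\Psi(v,x)\ge\psi(x)(\mathrm{St}(v)+1)$, for all edges $(v,v')$ and all $x\ge x_*$.

Let $W=\max_v|w(v)|$ and take $C>1/\psi(x_*+W)$. Suppose that the invariant holds and $x\ge x_*$. Then the bid is legal. Moreover, $C\psi(x)\le B\le1$ forces $x>x_*+W$, so $x'\ge x_*$ and the induction continues. Finally, $\Psi(v_0,e_0)\to0$ as $e_0\to\infty$, so the invariant holds initially for all large $e_0$. ∎
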